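# On the Threshold of Local Algorithms for Graph Alignment with Rare Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph alignment asks for the hidden vertex correspondence between two correlated graphs. For sparse Erdős–Rényi pairs, known efficient algorithms need the squared edge correlation to exceed Otter's constant $\alpha\approx0.338$, unless a growing number of public attributes is available. We ask what a *fixed* number of *rare* attributes is worth. We consider constant subsampling probabilities, mean degree $\log n\le np\le \exp(o(\sqrt{\log n}))$, and attributes of frequency $(np)^{-\gamma+o(1)}$. The answer is a constant $\alpha_\gamma<\alpha$ defined by a parking problem on trees. Above it, a polynomial-time algorithm achieves exact alignment down to the information-theoretic limit. Below it, local rules and low-degree rooted subgraph counts fail. The constant does not depend on $\gamma$ up to a critical rarity and is larger beyond it. For integer $\gamma$ and small edge correlation $s_{\rm u}$, local alignment needs on the order of $s_{\rm u}^{-2\gamma}$ attributes, whereas $O(\log(1/s_{\rm u}))$ attributes suffice to detect the correlation efficiently with any fixed error probability.

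## I. Introduction

In attributed graph alignment, two correlated networks on the same users are observed, one of them anonymized, together with public attributes of the users. The task is to undo the anonymization. The standard model is the attributed Erdős–Rényi pair $\mathcal G(n,p,s_{\rm u};m,q,s_{\rm a})$ of [2], which has $n$ users and $m$ attributes of frequency $q$.

Without attributes, the sparse problem is governed by Otter's constant $\alpha$ [16]. Efficient algorithms are known when $s_{\rm u}^2>\alpha$ [4], [8]. Below $\alpha$, local tests fail [6], and so does low-degree detection [9]. The barrier disappears when $np=n^{\Omega(1)}$ [10].

Wang, Zhang, Wang and Wang [1] showed that attributes also remove it. Any constant $s_{\rm u}$ suffices when $mq\log(1/q)=\Omega(\log n)$, because some users are then identified by their own attributes and can serve as anchors. A later algorithm [3] tolerates vanishing correlation, but needs $m=n^{\Theta(1)}$. Gaussian versions of the model are studied in [19], [20].

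The attributes of [1] are rare, in the sense that $q=o(1)$, and there are many of them. We keep the rarity and ask: *how far does a fixed number of rare attributes move the barrier, and does it matter how rare they are?* Almost every user now has no attribute at all, so the information must travel along user-user edges.

The relevant scale is $q=(np)^{-\gamma}$. A rooted tree with $e$ user-user edges and $a$ user-attribute edges occurs about $(np)^{e-\gamma a}$ times at a given user. One therefore expects it to be useful only if $e\ge\gamma a$ in every subtree containing the root. This is a parking condition: each attribute releases $\gamma$ cars, the cars drive toward the root, and each edge has room for one. Let $\alpha_\gamma$ be the analogue of Otter's constant for the trees in which all cars park, with weight $s_{\rm a}^2$ per attribute. For constant $m,s_{\rm u},s_{\rm a}$ and $\log n\le np\le\exp(o(\sqrt{\log n}))$, we prove the following.

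- If $s_{\rm u}^2>\alpha_\gamma$ and $nps_{\rm u}^2-\log n\to\infty$, exact alignment is possible in polynomial time. We have $\alpha_\gamma<\alpha$ for every $\gamma$, even when $m=1$.
- If $s_{\rm u}^2<\alpha_\gamma$, local rules and low-degree rooted subgraph counts fail. We prove no converse for arbitrary polynomial-time algorithms.
- Rarity costs nothing up to a critical exponent $\gamma_c$, and the threshold is strictly larger beyond it.
- Efficient correlation detection works for $s_{\rm u}^2>\alpha_0$ at every $\gamma$. Detection and local alignment therefore separate when $\gamma>\gamma_c$.

The closest work in method is that of Ganassali, Massoulié and Semerjian [6]. We use an attributed version of their diagonalization of the likelihood ratio, and their idea of amplifying a test level by level. Their converse bounds the second moment of the likelihood ratio. Here that moment is asymptotically blind to $\gamma$ and becomes unbounded above $\alpha_0$. Our main technical step is to grade the likelihood ratio by the number of cars that fail to park, and to bound the overflowing part in total variation, uniformly in the depth.

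The phase transition for parking on random trees was found by Lackner and Panholzer [12] and located in general by Curien and Hénard [13]. We know of no earlier connection between parking and graph alignment.

## II. Model

***Graph generation.*** A base graph $G$ has users $[n]$ and $m$ labeled attributes. Each user-user pair is an edge with probability $p$, and each user-attribute pair with probability $q$, independently. We call these pairs *slots*. Graphs $G_1$ and $G_2$ are independent subsamples of $G$ that keep the two kinds of edges with probabilities $s_{\rm u}$ and $s_{\rm a}$. Applying a uniform permutation $\Pi^*$ to the users of $G_2$ gives $G_2'$. Exact alignment means recovering $\Pi^*$ from $(G_1,G_2')$.

***Standing assumptions.*** Throughout, $m\ge1$, $s_{\rm u},s_{\rm a}\in(0,1)$ and $\gamma>0$ are fixed as $n\to\infty$, and
$$np\ge\log n,\qquad \log(np)=o(\sqrt{\log n}),\qquad q=(np)^{-\gamma+o(1)}.\tag{1}$$
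We write $s=s_{\rm u}$, $y=s_{\rm a}^2$ and $d=nps$. The correlations of the two kinds of slots are $\rho_{\rm u}=s(1-p)/(1-ps)$ and $\rho_{\rm a}=s_{\rm a}(1-q)/(1-qs_{\rm a})$. They tend to $s$ and $s_{\rm a}$ from below. Constants $C$ depend only on fixed parameters.

***Parked trees.*** An *attributed tree* $T$ is a finite rooted tree of users, each carrying a subset of $[m]$, considered up to isomorphism. Let $e(T)$ and $a(T)$ count its user-user and user-attribute edges. Its *branches* are the subtrees descending from the children of the root. Its *overflow* is
$$\varphi_\gamma(T)=\max_S\{\gamma a(S)-e(S)\}\ge0,$$
where $S$ ranges over subtrees containing the root. If the root has attribute set $M$ and branches $T_1,\dots,T_k$, then
$$\varphi_\gamma(T)=\gamma|M|+\sum_l(\varphi_\gamma(T_l)-1)_+.\tag{2}$$
We call $T$ *$\gamma$-parked* if $\varphi_\gamma(T)=0$. For $\gamma\ge0$, let $\alpha_\gamma$ be the radius of convergence of
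$$F_\gamma(x)=\sum_{\varphi_\gamma(T)=0}x^{e(T)}y^{a(T)}.$$
Adding an attribute-free path of $L$ edges above the root turns overflow $\varphi$ into $(\varphi-L)_+$. Hence
$$\sum_{\varphi_\gamma(T)\le L}x^{e(T)}y^{a(T)}\le x^{-L}F_\gamma(x).\tag{3}$$

***Random trees.*** We define laws $\mathsf P_r$ on pairs of attributed trees of depth at most $r$, with both marginals equal to $\mu_r$. The two roots carry the attribute sets of one user in $G_1$ and $G_2$. For $r\ge1$, they independently receive $\mathrm{Poi}(ds)$ pairs of branches drawn from $\mathsf P_{r-1}$. Each root also receives $\mathrm{Poi}(d(1-s))$ branches of its own, drawn from $\mu_{r-1}$. Let $\mathsf Q_r=\mu_r\otimes\mu_r$. We write $\mu(g)$ for the integral of $g$ against $\mu$.

***Local rules.*** The ball $\mathcal N_r(i;H)$ consists of the users within user-user distance $r$ of $i$ in $H$, their attribute sets, and the user-user edges with an endpoint at distance less than $r$. A *local rule of radius $r$* declares $(i,j)$ an anchor with a probability that depends only on the isomorphism classes of $\mathcal N_r(i;G_1)$ and $\mathcal N_r(j;G_2')$. Its running time is unrestricted. Let $N_+$ and $N_-$ be the expected numbers of correct and wrong anchors.

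***Subgraph scores.*** For a set $S$ of slots, let $\chi_S(H)$ be the product of their edge indicators in $H$, each standardized to mean zero and variance one. Call $S$ *rooted* if its user-user slots connect all its users to user 1. A *subgraph score of degree $D$* is
$$\Phi=\sum_{S,S'}c_{S,S'}\,\chi_S(G_1)\chi_{S'}(G_2'),$$
summed over rooted sets of at most $D$ slots. These sets may contain cycles and may reach across the whole graph. The similarity scores of [3] and [4] for the pair $(1,1)$ have this form.

## III. Main results

**Theorem 1.** *Assume (1), $s_{\rm u}^2>\alpha_\gamma$, and $nps_{\rm u}^2-\log n\to\infty$. Then the randomized polynomial-time Algorithm AttrRare below achieves exact alignment with high probability (w.h.p.). Its first step is a local rule whose radius $r$ satisfies $(np)^r=n^{o(1)}$, with $N_+=n-o(n)$ and $N_-=o(1)$.*

**Theorem 2.** *Assume (1) and $s_{\rm u}^2<\alpha_\gamma$. Every local rule of radius $r$ with $(np)^r\le n^{1/5}$ satisfies*
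$$N_+\le C\sqrt{N_-}+o(n)\qquad\text{and}\qquad N_+\le n^{o(1)}\big(\sqrt{N_-}+(np)^{2r}\big).$$

By the first bound, a rule that accepts a constant fraction of the correct pairs accepts a constant fraction of all pairs. By the second, a rule with $(np)^r=n^{o(1)}$ and $N_-\le N_+$ finds only $n^{o(1)}$ correct anchors in expectation.

**Theorem 3.** *Assume (1), $s_{\rm u}^2<\alpha_\gamma$, and $\log D=o(\log n/\log(np))$. Let $\mathsf E_+$ denote expectation given $\Pi^*(1)=1$, and let $\mathsf E_0$ denote expectation for independent graphs with the same marginals. Uniformly over subgraph scores of degree $D$,*
$$|\mathsf E_+\Phi|\le C\sqrt{\mathsf E_0\Phi^2}+o(1)\sqrt{\mathsf E_+\Phi^2}.$$

Thus no such score has both standard deviations negligible compared with the gap between its two means.

We next describe the threshold. For an integer $\gamma\ge1$ and $x>0$, put $w(T)=x^{e(T)+1}y^{a(T)}$ and $\psi(T)=(\varphi_\gamma(T)-1)_+$, and define
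$$B_x(u)=(1+yu^\gamma)^m\exp\Big(\sum_{k\ge2}\frac1k\sum_T\big(w(T)u^{\psi(T)}\big)^k\Big).\tag{4}$$
The exponential factor accounts for symmetries, as in the equation for Otter's constant. Set
$$\kappa_1(u)=\frac{uB_x'(u)}{B_x(u)},\qquad\kappa_2(u)=u\kappa_1'(u),\qquad X_x(u)=\frac{u}{B_x(u)}\,\mathrm e^{-u-(1-u)\kappa_1(u)}.\tag{5}$$
Let $X^*(x)$ be the supremum of $X_x(u)$ over $u\in(0,1)$ inside the disc of convergence of $B_x$. If there is no such $u$, set $X^*(x)=0$.

**Theorem 4.**

*(a) The map $\gamma\mapsto\alpha_\gamma$ is continuous and nondecreasing on $[0,\infty)$. It stays strictly below $\alpha$ and tends to $\alpha$ as $\gamma\to\infty$. Also $\alpha(1+y)^{-m}\le\alpha_0\le(1+y)^{-m}$. There is $\gamma_c\in[1/m,\infty)$ such that $\alpha_\gamma=\alpha_0$ if and only if $\gamma\le\gamma_c$.*

*(b) For integer $\gamma\ge1$, we have $\alpha_\gamma=\sup\{x:x<X^*(x)\}$. Moreover, $\gamma>\gamma_c$ if and only if $\kappa_1(1)+\kappa_2(1)>1$ at $x=\alpha_0$. This holds whenever $m\gamma y(1+y+\gamma)>(1+y)^2$.*

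*(c) For fixed $m$ and $s_{\rm a}\to0$, we have $\gamma_c=1/(s_{\rm a}\sqrt m)+O(1)$.*

*(d) For fixed $s_{\rm a}$, fixed integer $\gamma\ge1$ and $m\to\infty$,*
$$\alpha_\gamma\sim\big(\mathrm e\,\gamma(\gamma+1)\,ms_{\rm a}^2\big)^{-1/\gamma}.$$

The four theorems are proved in Sections V–VIII. The proof of Theorem 4 does not use the other three.

### A. Algorithm AttrRare

We first attach to each attributed tree $T$ a feature $f_T$, which is a function of an observed tree $t$. For functions $g_1,\dots,g_k$ of a branch with law $\mu$, let
$$I(g_1,\dots,g_k)(t)=\sum_{J\subseteq[k]}\ \prod_{l\notin J}\big(-d\mu(g_l)\big)\sum_{(t_l)_{l\in J}}\prod_{l\in J}g_l(t_l),\tag{6}$$
where the $t_l$ are the branches of $t$ at distinct children. This is the multiple Wiener–Itô integral for the Poisson process of branches.

Suppose $T$ has root attributes $M$ and branches $T_1,\dots,T_k$, among which the class $\tau$ occurs $k_\tau$ times. Let $\chi_M$ be the product of the standardized indicators of the attributes in $M$ at the root of $t$. Define
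$$f_T=\chi_M\cdot\frac{I(f_{T_1},\dots,f_{T_k})}{\sqrt{d^k\prod_\tau k_\tau!}},\qquad\lambda_T=s^{e(T)}\rho_{\rm a}^{a(T)}.$$
The trivial tree, a single user without attributes, has $f_T=1$. Every other feature has mean zero by Lemma 2 below, so the recursion is explicit.

By Theorem 4(a), we can fix $\gamma^+>\gamma$ with $s^2>\alpha_{\gamma^+}$. Put $K=(144/s)^6$. Fix a finite family $\mathcal F$ of nontrivial $\gamma^+$-parked trees with $\sum_{T\in\mathcal F}s^{2e(T)}y^{a(T)}\ge32K/s^2$, and a constant $r_0$ exceeding all their depths. Set
$$\Lambda=\sum_{T\in\mathcal F}\lambda_T^2,\qquad r_1=4\lceil\log d\rceil+\Big\lceil\frac{10\log n}{\log^2d}\Big\rceil,\qquad R=r_0+r_1.$$
By (1), $(np)^R=n^{o(1)}$.

We center our statistics by adding simulated branches. The *$r$-padding* of a tree of depth at most $r_0+r$ is the tree itself if $r=0$. For $r\ge1$, it is the signed multiset consisting of the $(r-1)$-paddings of its branches, with sign $+1$, and the $(r-1)$-paddings of $\mathrm{Poi}(d)$ fresh samples from $\mu_{r_0+r-1}$, with sign $-1$. Define tests on pairs of $r$-paddings by
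$$h_0=\mathbf 1\Big\{\sum_{o,o'}\sum_{T\in\mathcal F}\lambda_Tf_T(o)f_T(o')\ge\frac{ds\Lambda}2\Big\},\qquad h_{r}=\mathbf 1\Big\{\sum_{o,o'}\epsilon_o\epsilon_{o'}h_{r-1}(o,o')\ge\frac{ds}4\Big\}.$$
In $h_0$, the indices $o,o'$ range over the branches of the two arguments. In $h_r$, they range over the members of the two multisets, and $\epsilon$ is the sign.

- **Input:** The pair $(G_1,G_2')$ and the model parameters.
- **Step 1: Find anchors through parked trees.** In each graph, keep the users whose ball of radius $R+1$ is a tree with at most $n^{1/4}$ users. Independently form the $r_1$-padding of every branch of every such ball. Declare $(i,j)$ an anchor if five pairs of branches, at distinct neighbors of $i$ and distinct neighbors of $j$, pass $h_{r_1}$. Match the anchors, and declare failure if two of them conflict.
- **Step 2: Extend through user neighbors.** While some unmatched $i$ and $j$ have three pairs of neighbors matched to each other, match $i$ to $j$.
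- **Step 3: Complete the alignment.** Choose $\lceil\sqrt n\rceil$ users of $G_1$ uniformly at random, and declare failure if one is unmatched. Otherwise run the seeded algorithm of [11] with these users and their matches as seeds.
- **Output:** The resulting permutation.

Testing several pairs of branches is the dangling-tree device of [7]. The use of five pairs to exclude all errors is due to [8]. Step 3 is the subroutine also used in [1]. We need the following case of [11, Theorem 3]: *if $np\le n^{1/7}$, $s=\Theta(1)$, $nps^2-\log n\to\infty$, and the true partners of a uniformly random set of at least $n^{3/7}$ users are given, then a polynomial-time algorithm recovers $\Pi^*$ w.h.p.*

**Remark 1** (Complexity of Algorithm AttrRare). The paddings have expected total size at most $n^{5/4+o(1)}$. We may therefore abort when their size exceeds $n^2$, which has probability $o(1)$. Since $\mathcal F$ is fixed, all tests take time polynomial in this size.

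## IV. Discussion

### A. Comparison to known feasible regions

Under (1) we have $mqs_{\rm a}^2\to0$. The converse of [2] then rules out exact alignment when $nps_{\rm u}^2-\log n\to-\infty$. Theorem 1 thus reaches the information-theoretic limit whenever $s_{\rm u}^2>\alpha_\gamma$.

Consider $np=\Theta(\log n)$. The algorithms of [1] need $m\ge(\log n)^{1+\gamma-o(1)}$, and that of [3] needs $m=n^{\Theta(1)}$. For bounded $m$, the best earlier guarantee we know ignores the attributes and requires $s_{\rm u}^2>\alpha$ [4], [8]. Theorem 1 improves on it for every $m$, $s_{\rm a}$ and $\gamma$. By Theorem 4, a bounded number of attributes suffices for any constant $s_{\rm u}$.

### B. Comparison to correlation detection

Detection asks only whether the two graphs are correlated or independent.

**Theorem 5.** *Assume (1) and $s_{\rm u}^2>\alpha_0$. For every fixed $\delta>0$, a polynomial-time test detects correlation with total error at most $\delta$ for all large $n$.*

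The proof is in Section X. Detection is insensitive to rarity because a fixed tree occurs often somewhere in the graph, even when it does not occur at a typical user.

If $\gamma>\gamma_c$, then on the interval $\alpha_0<s_{\rm u}^2<\alpha_\gamma$ detection is easy while Theorems 2 and 3 apply. By Theorem 4(b), this already happens for $m=1$, $\gamma=2$ and $s_{\rm a}=1/2$. The criterion $\kappa_1+\kappa_2>1$ has the form of the supercriticality condition of [13] for Poisson offspring.

The gap is large at weak correlation. Fix $s_{\rm a}$ and an integer $\gamma$, and let $s_{\rm u}\to0$ after $n\to\infty$. By Theorem 4(d), the number of attributes needed for local alignment is
$$m\sim\frac{1}{\mathrm e\,\gamma(\gamma+1)\,s_{\rm a}^2\,s_{\rm u}^{2\gamma}},$$
whereas any $m>2\log(1/s_{\rm u})/\log(1+s_{\rm a}^2)$ suffices for detection.

## V. Proof of Theorem 1

By symmetry, take $\Pi^*$ to be the identity. Call a tree *small* if it has at most $n^{1/4}$ users. We use three lemmas, proved in Section IX.

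**Lemma 1.** *(a) Let $i\ne j$. Uniformly over $r$ and small trees $t,t'$, the balls $\mathcal N_r(i;G_1)$ and $\mathcal N_r(j;G_2)$ are disjoint trees isomorphic to $t$ and $t'$ with probability $(1+o(1))\mathsf Q_r(t,t')$. The same holds after two other users are deleted.*

*(b) Let $(np)^r\le n^{1/5}$, and let $h$ be a $[0,1]$-valued function of two balls. Let $\tilde h$ equal $h$ on pairs of small trees and vanish elsewhere. Then*
$$\mathsf E\,h(\mathcal N_r(i;G_1),\mathcal N_r(i;G_2))\le(1+o(1))\mathsf P_r(\tilde h)+n^{-1+o(1)}(np)^{2r}.$$

**Lemma 2.** *The features of the trees of depth at most $r$ are orthonormal in $L^2(\mu_r)$, and $d\mathsf P_r/d\mathsf Q_r=\sum_T\lambda_Tf_T\otimes f_T$ in $L^2(\mathsf Q_r)$, summed over these trees. Each fixed $\gamma^+$-parked tree has $\|f_T\|_4=O(1)$.*

**Lemma 3.** *After independent paddings, a pair of trees passes $h_{r_1}$ with probability $1-o(1)$ under $\mathsf P_R$, and with probability at most $n^{-5}$ under $\mathsf Q_R$.*

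Define the following error events.

- **Step 1 error events.** $\mathcal E_1$ is the event that some anchor is wrong. $\mathcal E_2$ is the event that more than $n/10$ correct pairs are not anchors.
- **Step 2 error events.** $\mathcal E_3$ is the event that two users of $G$ have three common user neighbors. $\mathcal E_4$ is the event that, for some user set $U$ with $n^{1/4}\le|U|\le n/10$, every user of $U$ has at most two user neighbors outside $U$ in $G_1\cap G_2$.

Suppose none of these occurs. Then Step 2 makes only correct matches and leaves fewer than $n^{1/4}$ users unmatched. The random set of Step 3 avoids these users with probability $1-O(n^{-1/4})$. That set is independent of the graphs, so the cited theorem of [11] gives exact alignment w.h.p. It remains to bound the four events.

*Event $\mathcal E_1$.* Let $(i,j)$ with $i\ne j$ be an anchor, with passing pairs $(t_l,t'_l)$ for $l\le5$. At most one $t_l$ contains $j$, and at most one $t_l'$ contains $i$. So three of the pairs avoid both $i$ and $j$.

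Suppose $t_l$ meets $t_l'$ in each of these three pairs. Then $G$ has three paths from $i$ to $j$, of length at most $2R+2$, with distinct first edges. Their union stays connected when two of the first edges are deleted. Hence $i$ and $j$ lie in a connected subgraph with $v\le6R+6$ users and $v+1$ edges. The expected number of such pairs is at most
$$\sum_{v\le6R+6}v^64^vn^vp^{v+1}=n^{-1+o(1)}.$$

Otherwise some passing pair consists of disjoint small trees avoiding $i$ and $j$. These are the balls of radius $R$ around two users in $G_1-\{i,j\}$ and $G_2-\{i,j\}$. By Lemmas 1(a) and 3, the expected number of such quadruples of users is $O(n^4\cdot n^{-5})$. Thus $\mathsf P(\mathcal E_1)\le N_-=o(1)$.

*Event $\mathcal E_2$.* Under $\mathsf P_{R+1}$, the roots have at least five common children w.h.p. By Lemma 3, the first five pairs of common branches all pass w.h.p. Lemma 1(b), applied to the probability of not being declared an anchor, gives $N_+=n-o(n)$. Markov's inequality gives $\mathsf P(\mathcal E_2)=o(1)$.

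*Events $\mathcal E_3$ and $\mathcal E_4$.* We have $\mathsf P(\mathcal E_3)\le n^5p^6=o(1)$. For a fixed $U$ with $|U|\le n/10$, the numbers of outside neighbors of its users are independent binomials with mean at least $0.9\log n$. Each is at most two with probability at most $n^{-4/5}$. Therefore
$$\mathsf P(\mathcal E_4)\le\sum_{k\ge n^{1/4}}\big(\mathrm e\,n^{3/4}\,n^{-4/5}\big)^k=o(1).\qquad\blacksquare$$

## VI. Proof of Theorem 2

By Theorem 4(a), fix $\gamma^-\in(0,\gamma)$ with $s^2<\alpha_{\gamma^-}$. Put $\varepsilon_n=8mq(8d)^{\gamma^-}$, which tends to zero by (1). The following lemma is the core of the converse.

**Lemma 4.** *If $\varepsilon_n\le1/2$, then for all integers $r,L\ge0$ and every $[0,1]$-valued function $h$,*
$$\mathsf P_r(h)\le s^{-L}\sqrt{F_{\gamma^-}(s^2)\,\mathsf Q_r(h)}+4\varepsilon_n(8d)^{-L}.$$

Let $h$ be the acceptance probability of the local rule. Lemma 1 gives
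$$N_-\ge(1-o(1))n^2\mathsf Q_r(\tilde h),\qquad N_+\le(1+o(1))n\mathsf P_r(\tilde h)+n^{o(1)}(np)^{2r}.$$
Lemma 4 with $L=0$ yields the first bound of the theorem. For the second, take $L=\lceil\log n/\log d\rceil$. Then $s^{-L}=n^{o(1)}$ and $(8d)^{-L}\le1/n$. $\blacksquare$

## VII. Proof of Theorem 3

As in [9], we discard subgraphs that are too dense to occur. We do so by inclusion–exclusion, which avoids conditioning.

Keep $\gamma^-$ from Section VI, and fix $\eta\in(0,1)$ with $(1+\eta)\gamma^-<\gamma$. For a set $W$ of slots, let $v(W)$ count its users other than user 1, and put
$$\omega(W)=(nd^\eta)^{v(W)}p^{e(W)}q^{a(W)}.$$
Call $W$ *heavy* if $\omega(W)<1$, and call $S$ *good* if it has no heavy subset. Write $\rho^S=\rho_{\rm u}^{e(S)}\rho_{\rm a}^{a(S)}$. Then
$$\mathsf E_+\Phi=\mathsf E_\pi\sum_S\rho^Sc_{S,\pi S},\qquad\mathsf E_0\Phi^2=\sum_{S,S'}c_{S,S'}^2,$$
where $\pi$ is uniform among the permutations fixing user 1. We split the first sum according to whether $S$ is good.

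***Good sets.*** An isomorphism class $H$ with $N_H$ members contributes $\rho^HN_H^{-1}\sum_{S,S'\in H}c_{S,S'}$. By Cauchy–Schwarz, the good sets contribute at most $(\sum_H(\rho^H)^2)^{1/2}\sqrt{\mathsf E_0\Phi^2}$ in absolute value, where $H$ ranges over the good rooted classes with at most $D$ slots.

Take a spanning tree of the users of such an $H$, with $v$ edges and all attributes retained. Each subtree containing the root satisfies $(npd^\eta)^eq^a\ge1$. So the spanning tree is $\gamma^-$-parked for large $n$. The number $k$ of remaining edges satisfies $(np)^{2v}p^k\ge1$, so $k=O(v\log(np)/\log n)$. These edges can be chosen in at most $(D+1)^{O(v\log(np)/\log n)}=\mathrm e^{o(1)v}$ ways. Consequently
$$\sum_H(\rho^H)^2\le F_{\gamma^-}(s^2\mathrm e^{o(1)})=O(1).$$

***Other sets.*** Expand $1-\prod_{W_0}(1-\mathbf 1\{W_0\subseteq S\})$, where $W_0$ ranges over the minimal heavy sets. This gives
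$$\mathbf 1\{S\text{ is not good}\}=\sum_{W\subseteq S}b_W,$$
where $b_W=0$ unless $W$ is a nonempty union of minimal heavy sets. Möbius inversion gives $|b_W|\le2^{|W|}$.

Condition on $\Pi^*=\pi$. For a slot $z$, the likelihood ratio of its two indicators is $\ell_z=1+\rho^{\{z\}}\chi_z(G_1)\chi_{\pi z}(G_2')$. The variables $\xi_z=1-1/\ell_z$ are independent and centered under the conditional law. Since $s_{\rm u},s_{\rm a}<1$, the $\ell_z$ are bounded away from zero. So $\xi_z$ has variance
$$\mathsf E_0[(\ell_z-1)^2/\ell_z]=O(\mathsf E_0|\ell_z-1|),$$
which is $O(p)$ or $O(q)$ according to the kind of slot. Moreover,
$$\sum_{S\supseteq W}\rho^Sc_{S,\pi S}=\mathsf E_0\Big[\Phi\prod_{z\in W}(\ell_z-1)\prod_{z\notin W}\ell_z\Big]=\mathsf E\Big[\Phi\prod_{z\in W}\xi_z\,\Big|\,\pi\Big].$$
The products $\prod_{z\in W}\xi_z$ are orthogonal. By Cauchy–Schwarz, the sets that are not good contribute at most $\sqrt{\Sigma\,\mathsf E_+\Phi^2}$ in absolute value, where
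$$\Sigma=\sum_{|W|\le D,\ b_W\ne0}(Cp)^{e(W)}(Cq)^{a(W)}.$$

It remains to show that $\Sigma=o(1)$. The function $\log\omega$ is submodular. If $W_0$ is minimal heavy and $W_0\not\subseteq W$, then
$$\omega(W\cup W_0)\le\omega(W)\,\omega(W_0)/\omega(W\cap W_0)\le\omega(W).$$
So nonempty unions of minimal heavy sets are heavy. Regard two slots as adjacent if they share a user. Since $\omega$ is multiplicative over components, minimal heavy sets are connected. Hence every component of a set with $b_W\neq0$ is heavy. It follows that $\Sigma\le\mathrm e^{\Sigma'}-1$, where $\Sigma'$ is the corresponding sum over connected heavy sets.

The sets with $v=0$ contribute $O(q)$ to $\Sigma'$. At most $n^vC^v(v+1)^{2k}$ connected sets have $v\ge1$ users other than user 1 and $k$ independent cycles of user-user slots. For a heavy one and any $\theta\in[0,1]$,
$$\omega(W)\le\omega(W)^\theta\le\big(n(np)^{2v}p^k\big)^\theta.$$
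These sets therefore contribute at most
$$(Cd^{-\eta})^v\big(C(v+1)^2\big)^k\big(n(np)^{2v}p^k\big)^\theta.$$
Choose $\theta$ so that $p^{-\theta}=2C(v+1)^2$. Then $n^\theta=O(v^4)$, and $\theta\log(np)=o(1)$ because $v\le D$. Summing over $k$ and then over $v$ gives
$$\Sigma'\le O(q)+\sum_{v\ge1}(C'd^{-\eta})^v=o(1).\qquad\blacksquare$$

## VIII. Proof of Theorem 4

***Part (a).*** Monotonicity is immediate. A $\gamma$-parked tree with $e$ edges becomes $(\gamma+\epsilon)$-parked after a path of $\lceil\epsilon m(e+1)\rceil$ edges is added above its root. This map is injective for each $e$. Hence $\alpha_{\gamma+\epsilon}^{1+\epsilon m}\le\alpha_\gamma\le\alpha_{\gamma+\epsilon}$, which proves continuity.

Summing over all attribute assignments to each unattributed tree gives $\alpha_0\ge\alpha(1+y)^{-m}$. Counting only paths gives $\alpha_0\le(1+y)^{-m}$. A parked tree has $a\le e/\gamma$, so $y^a\le z^{-e/\gamma}(yz)^a$ for $0<z\le1$. The same summation now gives $\alpha_\gamma\ge\alpha z^{1/\gamma}(1+yz)^{-m}$. With $z=1/\gamma$, this bound tends to $\alpha$.

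To prove $\alpha_\gamma<\alpha$, we may take $\gamma$ to be a positive integer. Let $F^\circ$ count unattributed rooted trees by edges, and let $B^\circ(x)=\exp\sum_{k\ge2}x^kF^\circ(x^k)/k$. This function is continuous at $\alpha$, and $\alpha B^\circ(\alpha)=1/\mathrm e$ [16].

Give an attribute-free root any multiset of parked branches. Optionally add one more branch, a path of $\gamma-1$ edges ending in one attribute, which has overflow one. The resulting tree is parked, so
$$F_\gamma(x)\ge(1+yx^\gamma)B^\circ(x)\mathrm e^{xF_\gamma(x)}.$$
Finiteness of $F_\gamma(x)$ thus forces $x(1+yx^\gamma)B^\circ(x)\le1/\mathrm e$. This fails for $x$ near $\alpha$.

If $\gamma\le1/m$, every tree has overflow at most one, and (3) gives $\alpha_\gamma=\alpha_0$. Together these facts yield $\gamma_c$.

***Part (b).*** For a power series $A(u)$, let $\mathcal DA=A(0)+(A(u)-A(0))/u$. The next lemma is proved by the kernel method, a standard tool for parking equations; see [14] for plane trees.

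**Lemma 5.** *Let $B$ have nonnegative coefficients, $B(0)>0$, and positive radius of convergence. Define $\kappa_1,\kappa_2,X$ from $B$ as in (5), on the part of $(0,1)$ inside its disc of convergence. Then*
$$uX'(u)/X(u)=(1-u)\big(1-\kappa_1(u)-\kappa_2(u)\big).\tag{7}$$
*The function $\kappa_1$ is nondecreasing, and $\kappa_1+\kappa_2$ is nondecreasing while $\kappa_1\le1$, so $X$ is unimodal. If $\tilde A(z,u)$ is the formal solution of $\tilde A=B\exp(z\mathcal D\tilde A)$, then $\tilde A(z,0)$ has radius of convergence $\sup X$.*

Let $A(u)=\sum_Tx^{e(T)}y^{a(T)}u^{\varphi_\gamma(T)}$, with coefficients in $[0,\infty]$. By (2) and the product formula for multisets,
$$A=(1+yu^\gamma)^m\exp\Big(\sum_{k\ge1}\frac1k\sum_T\big(w(T)u^{\psi(T)}\big)^k\Big)=B_x\exp(x\mathcal DA).$$
The restrictions $A_r$ of $A$ to depth at most $r$ satisfy $A_{r+1}\le B_x\exp(x\mathcal DA_r)$ coefficientwise, starting from $A_{-1}=0$. So $A$ is the least nonnegative solution, which is $\tilde A(x,\cdot)$ for $B=B_x$.

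If $F_\gamma(x)=A(0)$ is finite, then $x<1$, and (3) shows that $B_x(u)<\infty$ for $u<x$. Lemma 5 therefore gives
$$x<X^*(x)\ \Longrightarrow\ F_\gamma(x)<\infty\ \Longrightarrow\ x\le X^*(x).\tag{8}$$
It also shows that $X^*$ is nonincreasing, since the coefficients of $B_x$ increase with $x$. The formula for $\alpha_\gamma$ follows.

Next, $F_0(x)=A(1)$ is the least solution of $F=B_x(1)\mathrm e^{xF}$. It is finite exactly when $xB_x(1)\le1/\mathrm e$, and then $xF_0(x)\le1$. By monotone convergence, $F_0(\alpha_0)<\infty$.

For $u\ge1$ we have $w(T)u^{\psi(T)}\le(xu^{m\gamma})^{e(T)+1}y^{a(T)}$. So (4) converges whenever $u\ge1$ and $(xu^{m\gamma})^2\le\alpha_0$, and hence in a neighborhood of $(\alpha_0,1)$. By continuity, $\alpha_0B_{\alpha_0}(1)=1/\mathrm e$. Equivalently, $X_{\alpha_0}(1)=\alpha_0$.

Let $\Xi=\kappa_1(1)+\kappa_2(1)$ at $x=\alpha_0$. If $\Xi\le1$, then $X_{\alpha_0}$ is nondecreasing on $(0,1)$ by Lemma 5. Thus $X^*(x)\le\alpha_0$ for all $x\ge\alpha_0$, and $\alpha_\gamma=\alpha_0$. If $\Xi>1$, then (7) gives some $u<1$ with $X_{\alpha_0}(u)>\alpha_0$. Continuity in $x$ and (8) then give $\alpha_\gamma>\alpha_0$. Finally, differentiating (4) gives
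$$\Xi=\frac{m\gamma y(1+y+\gamma)}{(1+y)^2}+\sum_{k\ge2}\sum_Tw(T)^k\big(\psi(T)+k\psi(T)^2\big),\tag{9}$$
which yields the explicit sufficient condition.

***Part (c).*** We have $\psi(T)\le\gamma a(T)$ and $\alpha_0<\alpha$. So the double sum in (9) is at most
$$\gamma^2\sum_{k\ge2}2k\alpha^{k-2}\sum_T\alpha^{2e(T)}y^{2a(T)}a(T)^2.$$
This is $O(\gamma^2y^2)$ as $y\to0$, because $\sum_T\alpha^{2e(T)}y_0^{a(T)}$ converges for a fixed small $y_0>0$. Hence $\Xi=my\gamma(\gamma+1)(1+O(y))$ uniformly over integers $\gamma\ge1$. Part (b) gives $\gamma_c=(my)^{-1/2}+O(1)$.

***Part (d).*** Put $\epsilon=(my)^{-1/\gamma}$, $x=\xi\epsilon$ and $u=\zeta\epsilon$, with $\xi>0$ fixed and $\zeta$ in a compact subset of $\mathbb C$. For a tree $T$, let $N=e(T)+1+\psi(T)$. Then $N\ge\gamma a(T)$ and $|w(T)u^{\psi(T)}|\le(C\epsilon)^N$. The number of trees with a given $N$ is at most
$$4^N\sum_{a\le N/\gamma}\binom{mN}{a}\le4^N(\mathrm e\gamma m)^{N/\gamma}\le(C/\epsilon)^N,$$
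with $C$ independent of $m$. The double sum in (4) is therefore $O(\epsilon)$.

Thus $\log B_x(\zeta\epsilon)\to\zeta^\gamma$ locally uniformly, together with its derivatives, and
$$X_x(\zeta\epsilon)/\epsilon\to\zeta\exp\big(-(1+\gamma)\zeta^\gamma\big).$$
The maximum of the limit over $\zeta>0$ is $(\mathrm e\gamma(\gamma+1))^{-1/\gamma}$. By unimodality, $X^*(\xi\epsilon)/\epsilon$ tends to this value for each fixed $\xi$. Now apply (8). $\blacksquare$

## IX. Proof of Lemmas

We use the following facts about the integrals (6); see [15, Chapters 4 and 12].

- *Isometry.* Integrals of different orders are orthogonal. The inner product of $I(g_1,\dots,g_k)$ and $I(g_1',\dots,g_k')$ is the permanent of the matrix $(d\mu(g_lg'_{l'}))_{l,l'}$.
- *Diagram formula.* For an integer $b\ge2$,
$$\mathsf E\,I(g_1,\dots,g_k)^b=\sum_{\mathcal P}\prod_{J\in\mathcal P}d\,\mu\Big(\prod_{(i,l)\in J}g_l\Big).$$
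Here $\mathcal P$ ranges over the partitions of $[b]\times[k]$ whose blocks have size at least two and meet each row $\{i\}\times[k]$ at most once.
- *Mecke formula.* For $g$ with values in $[-1,0]$, let $E_g(t)=\prod_o(1+g(o))$, where $o$ ranges over the branches of $t$. Then
$$\mathsf E[E_gI(g_1,\dots,g_k)]=\mathrm e^{d\mu(g)}\prod_ld\mu(gg_l).$$

### A. Proof of Lemma 1

Explore the two balls breadth first, one after the other, with both roots marked as discovered from the start. A user that is to have $k$ children must have exactly $k$ neighbors among the $n-O(n^{1/4})$ undiscovered users. These slots have not been examined before, so the probability is
$$\frac{\mathrm e^{-d}d^k}{k!}\exp\big(O((k+d)n^{-3/4})\big).$$
In addition, $O(n^{1/2})$ slots between discovered users must be empty, each with conditional probability $1-O(p)$. The errors multiply to $\exp(O(dn^{-1/2}))=1+o(1)$. The attribute sets have exactly the required law. This proves (a).

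The same exploration compares $\mathcal N_r(i;G)$, on small trees, with a Galton–Watson tree of offspring law $\mathrm{Poi}(np)$. Subsampling that tree twice gives $\mathsf P_r$. The ball contains a cycle with probability at most $\sum_{v\le2r}vn^{v-1}p^v\le n^{-1+o(1)}(np)^{2r}$. With probability at least $1-n^{-2}$, all user degrees are at most $10np$. The ball then has at most $2(10np)^r\le n^{1/4}$ users. This proves (b). $\blacksquare$

### B. Proof of Lemma 2

Orthonormality follows by induction from the isometry, since root attributes are independent of branches. The sum of $\lambda_T^2$ at depth $r+1$ equals $(1+\rho_{\rm a}^2)^m\prod_\tau(1-s^2\lambda_\tau^2)^{-1}$, with $\tau$ of depth at most $r$. So it is finite at every depth.

The root attributes have likelihood ratio $\sum_M\rho_{\rm a}^{|M|}\chi_M\otimes\chi_M$. This proves the expansion for $r=0$ and reduces the induction step to the branches. If $T$ has no root attributes, the Mecke formula gives
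$$\mu_{r+1}(E_gf_T)=\mathrm e^{d\mu_r(g)}\prod_\tau\frac{(\sqrt d\,\mu_r(gf_\tau))^{k_\tau}}{\sqrt{k_\tau!}}.$$
Let $\varphi$ be the overflow for any exponent, and let $z\in(0,1]$. Summing over these $T$ and using (2), we obtain
$$\begin{aligned}&\sum_Tz^{\varphi(T)}\lambda_T\,\mu_{r+1}(E_gf_T)\,\mu_{r+1}(E_{g'}f_T)\\&\qquad=\exp\Big(d\mu_r(g+g')+ds\sum_\tau z^{(\varphi(\tau)-1)_+}\lambda_\tau\,\mu_r(gf_\tau)\,\mu_r(g'f_\tau)\Big).\end{aligned}\tag{10}$$
On the other hand, the definition of $\mathsf P_{r+1}$ gives
$$\mathsf P_{r+1}(E_g\otimes E_{g'})=\exp\big(d\mu_r(g+g')+ds\,\mathsf P_r(g\otimes g')\big).\tag{11}$$
By the induction hypothesis, (11) agrees with (10) at $z=1$. The integrals of $E_g\otimes E_{g'}$ form the generating function of a finite signed measure on pairs of finite multisets, so they determine it. This proves the expansion.

For the last claim, we show by induction on $T$ that, with $\varphi=\varphi_{\gamma^+}$,
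$$\|f_T\|_b=O\big(d^{\varphi(T)(1/2-1/b)}\big)\quad\text{for each fixed }b\ge2.\tag{12}$$
By interpolation with $b=2$, it suffices to treat even $b$. Each root attribute contributes a factor at most $(qs_{\rm a})^{-(1/2-1/b)}\le d^{\gamma^+(1/2-1/b)}$.

Consider a block $J$ of the diagram formula, so that $2\le|J|\le b$. Include its share $d^{-|J|/2}$ of the normalization. By Hölder's inequality and the induction hypothesis, it contributes at most
$$d^{1-|J|/2}\prod_{(i,l)\in J}\|f_{T_l}\|_{|J|}=O\Big(\prod_{(i,l)\in J}d^{(\varphi(T_l)-1)(1/2-1/|J|)}\Big)=O\Big(\prod_{(i,l)\in J}d^{(\varphi(T_l)-1)_+(1/2-1/b)}\Big).$$
Multiplying over the blocks and using (2) proves (12). Take $b=4$ and $\varphi(T)=0$. $\blacksquare$

### C. Proof of Lemma 3

We begin with a variance bound. Let two Poisson processes have intensity $c\mu$, where $\mu$ is a probability law. Suppose they share a Poisson process of pairs of intensity $ds\,\mathsf P$ and are otherwise independent. Let $H$ be a kernel with $\mu$-mean zero in each argument, and let $Z=\sum_{o,o'}H(o,o')$.

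The terms that come from a single shared pair form a first-order Poisson sum. The other terms form a double Wiener–Itô integral, which is centered and orthogonal to that sum. With $\mathsf Q=\mu\otimes\mu$, the isometry gives
$$\mathsf EZ=ds\,\mathsf P(H),\qquad\operatorname{Var}Z\le ds\,\mathsf P(H^2)+2c^2\mathsf Q(H^2).\tag{13}$$
For independent processes, $\mathsf EZ=0$ and $\mathsf EZ^2=c^2\mathsf Q(H^2)$.

Let $\delta_r$ be the probability that an independent pair passes $h_r$, and let $\beta_r$ be the probability that a correlated pair fails it.

*The first test.* Take $c=d$ and $H=\sum_{T\in\mathcal F}\lambda_Tf_T\otimes f_T$. By Lemma 2, $\mathsf P(H)=\mathsf Q(H^2)=\Lambda$. The fourth-moment bound of Lemma 2 gives $\mathsf P(H^2)=O(1)$; this is where parking is used. Since $\Lambda\ge16K/s^2$ for large $n$, Chebyshev's inequality gives
$$\delta_0\le\frac4{s^2\Lambda}\le\frac1{4K},\qquad\beta_0\le\frac8{s^2\Lambda}+o(1)\le\frac12.$$

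*Independent pairs.* Let $Z$ be the sum defining $h_{r+1}$, and let $Y=\sum_{o,o'}h_r(o,o')$. Given the unsigned members of the two multisets, the signs are independent and uniform. Bonami's inequality for polynomials of degree two, $\|\cdot\|_{2k}\le(2k-1)\|\cdot\|_2$ [17, Chapter 9], gives $\mathsf EZ^{2k}\le(2k)^{2k}\mathsf EY^k$.

Expand $Y^k$ according to the coincidences among its indices. There are at most $k^{2k}$ patterns, each described by a bipartite graph. A pattern with two disjoint edges contributes at most $(2d)^{2k}\delta_r^2$. Any other pattern is a star and contributes at most $(2d)^{k+1}\delta_r$. By Markov's inequality, for every $k\ge1$,
$$\delta_{r+1}\le(16k^2/s)^{2k}\,\delta_r\big(\delta_r+d^{1-k}\big).\tag{14}$$

For $k=3$ the prefactor is $K$. So for large $n$, each round at least halves $\delta_r$, and divides it by $d$ once $\delta_r\le d^{-2}$. After $4\lceil\log d\rceil$ rounds, $\delta_r\le d^{-\lceil\log d\rceil}$. From then on, (14) with $k=\lceil\log d\rceil$ gives $\delta_{r+1}\le\delta_r\exp(-\frac12\log^2d)$. Hence $\delta_{r_1}\le n^{-5}$.

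*Correlated pairs.* Apply (13) with $c=2d$ and $H=\epsilon_o\epsilon_{o'}h_r$. The shared pairs have both signs equal to $+1$. If $\beta_r\le1/2$, then $\mathsf EZ\ge ds/2$ and $\operatorname{Var}Z\le ds+8d^2\delta_r$. Therefore
$$\beta_{r+1}\le\frac{16}{ds}+\frac{128\,\delta_r}{s^2}.$$
By induction, $\beta_r\le1/2$ for all $r$, and $\beta_{r_1}=o(1)$. $\blacksquare$

### D. Proof of Lemma 4

The first two claims of Lemma 2 and the identities (10) and (11) hold for every $s\in(0,1)$. Write $\varphi=\varphi_{\gamma^-}$. For each possible overflow $j$, let $\nu_{r,j}$ be the signed measure with $\mathsf Q_r$-density
$$\sum_{\varphi(T)=j}\lambda_Tf_T\otimes f_T,$$
summed over trees of depth at most $r$. Then $\mathsf P_r=\sum_j\nu_{r,j}$.

By orthonormality and (3), the density of $\sum_{j\le L}\nu_{r,j}$ has squared $L^2$ norm at most $s^{-2L}F_{\gamma^-}(s^2)$. By Cauchy–Schwarz, it suffices to prove that, for every $r$,
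$$\Delta_r:=\sum_{j>0}(8d)^j\|\nu_{r,j}\|_1\le4\varepsilon_n,\tag{15}$$
where $\|\cdot\|_1$ is total absolute mass.

Record the overflow as an extra coordinate by setting $\nu_r=\sum_j\nu_{r,j}\otimes[j]$, where $[j]$ is a unit mass at $j$. Let $\|\cdot\|$ be total absolute mass with weight $(8d)^j$ at coordinate $j$. This norm is submultiplicative under products and convolutions in which the extra coordinates add. By (2), $\nu_{r+1}$ is such a product of $m$ root factors and one branch factor.

*Root factors.* Let $\mathsf J$ be the joint law of the two indicators of one attribute. Let $\vartheta$ be $\mathsf J$ minus the product of its marginals, so that $\|\vartheta\|_1\le4q$. The factor of this attribute is
$$\mathsf J\otimes[0]+\vartheta\otimes([\gamma^-]-[0]).$$
Its second term has norm at most $8q(8d)^{\gamma^-}=\varepsilon_n/m$. In particular, $\Delta_0\le\mathrm e^{\varepsilon_n}-1\le4\varepsilon_n$.

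*Branch factor.* Assume (15) at depth $r$. Pairs of finite multisets of branches form a semigroup under union. Regard a pair of branches as a pair of singletons, and set
$$\sigma=ds\sum_{j>1}\nu_{r,j}\otimes([j-1]-[0]).$$
Then $\|\sigma\|\le2d\Delta_r/(8d)=\Delta_r/4$. We claim that the branch factor equals
$$\big(\mathsf P^{\rm br}_{r+1}\otimes[0]\big)*\sum_{k\ge0}\frac{\sigma^{*k}}{k!},\tag{16}$$
where $\mathsf P^{\rm br}_{r+1}$ is the law of the two multisets of branches.

To check this, integrate the multiplicative function $z^jE_g\otimes E_{g'}$ against (16). For $j>0$, both marginals of $\nu_{r,j}$ vanish, so $\nu_{r,j}((1+g)\otimes(1+g'))=\nu_{r,j}(g\otimes g')$. The integral is therefore (11) multiplied by
$$\exp\Big(ds\sum_{j>1}(z^{j-1}-1)\,\nu_{r,j}(g\otimes g')\Big).$$
This product is the right side of (10). Both series in $z$ converge absolutely for $z\in(0,1]$, so their coefficients agree at each $j$. Varying $g$ and $g'$ proves the claim.

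The branch factor thus differs from $\mathsf P^{\rm br}_{r+1}\otimes[0]$ by at most $\mathrm e^{\Delta_r/4}-1$ in norm. Multiplying all the factors gives
$$\Delta_{r+1}\le\|\nu_{r+1}-\mathsf P_{r+1}\otimes[0]\|\le\mathrm e^{\varepsilon_n+\Delta_r/4}-1\le\mathrm e^{2\varepsilon_n}-1\le4\varepsilon_n.\qquad\blacksquare$$

### E. Proof of Lemma 5

Equation (7) follows by differentiation. The quantities $\kappa_1$ and $\kappa_2$ are the mean and variance of a variable $Y\ge0$ with generating function $\zeta\mapsto B(u\zeta)/B(u)$. Hence $u\kappa_1'=\kappa_2\ge0$, and
$$u(\kappa_1+\kappa_2)'=\mathsf E\big[(Y-\kappa_1)^2(Y-\kappa_1+1)\big]\ge0\quad\text{when }\kappa_1\le1.$$
Let $(0,u^*)$ be the maximal initial interval of the domain on which $\kappa_1+\kappa_2<1$. Then $X'>0$ on it and $X'\le0$ afterwards. So $z^*:=\sup X$ equals $X(u^*-)$, and it is finite.

Let $c(z)=z\tilde A(z,0)$, and let $U(z)$ be the formal series solving $U=z\tilde A(z,U)$. Both have nonnegative coefficients. The functional equation reads
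$$\log\tilde A=\log B+c+(z\tilde A-c)/u.$$
Differentiate in $u$ and put $u=U$. The terms containing $\partial_u\tilde A$ cancel, leaving $c=U(1-\kappa_1(U))$. Substituting this into the undifferentiated equation gives $z=X(U)$. Differentiating these two identities in $z$ and using (7), we find
$$zc'(z)=\frac{U}{1-U}.$$
So $c\le U\le zc'$ coefficientwise, and $c$ and $U$ have the same radius of convergence.

As the inverse of $X$, the series $U$ continues analytically along $[0,z^*)$. By Pringsheim's theorem, its radius is at least $z^*$. Suppose the radius were larger. Then $U(z^*)=u^*$, and the inequality $zB(U)\le U$ would show that $B$ converges beyond $u^*$. The definition of $u^*$ and (7) would then force $X'(u^*)=0$. This contradicts $X'(U)U'=1$. $\blacksquare$

## X. Detailed discussion of correlation detection

We prove Theorem 5 by adding attributes to the tree statistic of [5]. For an unrooted attributed tree $T$ with $e(T)\ge1$, let
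$$Z_T(H)=N_T^{-1/2}\sum_{S\cong T}\chi_S(H),$$
where $N_T=\Theta(n^{e(T)+1})$ is the number of its copies. These statistics do not depend on the user labels, so we may take $\Pi^*$ to be the identity. They are centered and orthonormal in each graph. Across correlated graphs,
$$\mathsf E[Z_T(G_1)Z_{T'}(G_2')]=\rho^T\,\mathbf 1\{T=T'\}.$$

Fix a finite family of such trees. Consider the joint cumulant of four terms $\chi_{S_1},\dots,\chi_{S_4}$, each evaluated in either graph. It vanishes unless the union of the $S_i$ is connected. Suppose the union has $e$ user-user slots, and let $\bar e=\frac12\sum_ie(S_i)$. The cumulant is $O(p^{e-\bar e}q^{-O(1)})$, and there are $O(n^{e+1})$ such quadruples. The normalization contributes $\Theta(n^{-\bar e-2})$. Since $np$ and $1/q$ are $n^{o(1)}$, every fourth joint cumulant of the $Z_T$ is at most $n^{-1+o(1)}$ in absolute value.

Let $\Psi=\sum_T\rho^TZ_T(G_1)Z_T(G_2')$ and $\Lambda'=\sum_T(\rho^T)^2$, summed over the family. For independent graphs, $\Psi$ has mean zero and variance $\Lambda'$. For correlated graphs, it has mean $\Lambda'$ and variance at most $2\Lambda'+o(1)$. Thresholding at $\Lambda'/2$ therefore has total error at most $12/\Lambda'+o(1)$.

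A tree has at most $e(T)+1$ rootings, and $s^2>\alpha_0$. So a fixed family makes the limit of $\Lambda'$ as large as we wish. For a fixed family, $\Psi$ is computable in polynomial time. $\blacksquare$

## References

[1] Z. Wang, N. Zhang, W. Wang, and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106.

[2] N. Zhang, Z. Wang, W. Wang, and L. Wang, "Attributed graph alignment," arXiv:2102.00665.

[3] Z. Wang, W. Wang, and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," arXiv:2308.09210.

[4] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," arXiv:2209.12313.

[5] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Testing network correlation efficiently via counting trees," arXiv:2110.11816.

[6] L. Ganassali, L. Massoulié, and G. Semerjian, "Statistical limits of correlation detection in trees," arXiv:2209.13723.

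[7] L. Ganassali, L. Massoulié, and M. Lelarge, "Correlation detection in trees for planted graph alignment," arXiv:2107.07623. See also L. Ganassali and L. Massoulié, "From tree matching to sparse graph alignment," arXiv:2002.01258.

[8] J. Cheng, Z. Wang, and L. Ying, "Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing," arXiv:2611.02281.

[9] J. Ding, H. Du, and Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[10] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266.

[11] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," *Random Structures & Algorithms*, 2020.

[12] M.-L. Lackner and A. Panholzer, "Parking functions for mappings," *J. Combin. Theory Ser. A*, 2016.

[13] N. Curien and O. Hénard, "The phase transition for parking on Galton–Watson trees," arXiv:1912.06012.

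[14] L. Chen, "Enumeration of fully parked trees," arXiv:2103.15770.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] R. Otter, "The number of trees," *Annals of Mathematics*, 1948.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] G. Chen, J. Ding, S. Gong, and Z. Li, "Detecting correlation efficiently in stochastic block models: breaking Otter's threshold by counting decorated trees," arXiv:2503.06464. (An earlier use of decorated trees for detection below $\alpha$, in a different model; compare Theorem 5.)

[19] D. Huang, C. Tian, and P. Yang, "Attributed network alignment: statistical limits and efficient algorithm," arXiv:2604.04365.

[20] M. H. Ahmad Yarandi and L. Ganassali, "Sharp statistical thresholds for attributed Gaussian graph matching," arXiv:2603.23305.
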